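\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\game}{\mathsf{G}}
\newcommand{\Safe}{\mathrm{Safe}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\Mstar}{M^\star}

\title{When Is the Uniform Last-Iterate Guarantee Achievable?\\ A Characterization for General Decision Making}
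\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uniform last-iterate (ULI) guarantee of \citet{liu} requires that, with high probability, the decision in every round $t$ be $F(t)$-suboptimal at worst. They showed that $F(t)=\widetilde O(t^{-1/2})$ is achievable in multi-armed bandits, linear bandits and tabular MDPs. We characterize the achievable rates for an arbitrary finite model class $\calM$ and an arbitrary decision space, under a standard regularity condition on likelihood ratios. Up to slowing time by a factor polylogarithmic in $|\calM|$, a rate is achievable with high confidence if and only if the learner wins a deterministic game with one exchange of moves per doubling of time. Nearly that many exchanges are necessary. With finitely many arms, the game reduces to an explicit recursion. We then determine the optimal rates in two classical settings. A finite partial monitoring game admits a vanishing ULI rate if and only if it is locally observable. In linear contextual bandits with $K$ arms and contexts in the $d$-dimensional ball, the optimal rate that protects every individual is $t^{-1/\min\{K,d+1\}}$, up to a logarithmic factor. Adding an intercept gives the linear model the same exponent as the class of all functions with two bounded derivatives.
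\end{abstract}

\section{Introduction}

A learner that treats patients one at a time can have small regret and still give a late patient a very poor treatment. The same is true under the uniform-PAC criterion \citep{dann}, which limits the number of poor decisions but not their timing. \citet{liu} therefore proposed the \emph{uniform last-iterate} (ULI) guarantee: with high probability, the suboptimality in every round $t$ is at most $F(t)$. They proved that elimination algorithms attain $F(t)=\widetilde O(t^{-1/2})$ in multi-armed bandits, linear bandits and tabular Markov decision processes (MDPs), and that standard optimistic algorithms do not.

In these three models, near-optimal decisions supply all the information needed to compare near-optimal decisions. Many problems lack this property. The guarantee gives each suboptimal decision a deadline, and whatever that decision reveals must be collected before the deadline, possibly before the learner knows that it will matter. Regret minimization has no such deadlines, so its theory does not answer the following questions.
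\begin{enumerate}
\item \emph{Which ULI rates can be achieved in a given decision-making problem?}
\item \emph{What does the guarantee cost in standard models beyond these three?}
\end{enumerate}

We address both. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We characterize the achievable rates for every finite model class with regular likelihood ratios (Theorem~\ref{thm:main}). No linearity, convexity or dimension assumption is made, and the framework includes episodic reinforcement learning. The criterion is a game without noise in which the players alternate once per doubling of time. The upper and lower bounds differ by a time factor that is polylogarithmic in the number of models and independent of $t$. A version of the game with $o(\log n/\log\log n)$ alternations in $n$ rounds cannot be this accurate (Proposition~\ref{prop:depth}).

\item When exploratory designs exist, as they do with finitely many arms, the game reduces to a recursion that can be evaluated one model at a time. One elimination rule is then near-optimal for every such problem (Theorem~\ref{thm:rec}).

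\item We classify finite stochastic partial monitoring games (Theorem~\ref{thm:pm}). Nontrivial locally observable games have rate $\widetilde\Theta(t^{-1/2})$. The remaining games, including those with regret $T^{2/3}$, have no vanishing rate at all.

\item We find the optimal exponents for contextual bandits when each individual must receive a near-optimal arm (Theorem~\ref{thm:cb}). The exponent depends on the number of arms, and it stops improving at smoothness two. Linear models have uniform-PAC bounds of order $\widetilde O(\epsilon^{-2})$, yet their ULI rate can be as slow as $t^{-1/(d+1)}$. With two arms, affine rewards and one Gaussian covariate, no polynomial rate exists.
\end{itemize}

\noindent\textbf{Related work.} The closest work is \citet{liu}. To our knowledge, no necessary and sufficient condition for their guarantee has been published. Last-iterate bounds for mixed strategies are known in contextual bandits, on average over contexts \citep{falcon}, and in zero-sum games \citep{fiegel,hait}. \citet{hait} also point out that evaluating a good strategy may require playing bad ones.

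Our game builds on the decision-estimation coefficient (DEC), which characterizes regret and PAC learning up to a factor logarithmic in the number of models \citep{fkqr,fgh}. As in the constrained DEC, an adversary first reveals a reference model, and the learner must do well on the models that are close to it in Hellinger distance. The DEC has one such exchange, and we show that ULI needs many. The use of a majority reference together with halving comes from exact learning \citep{hegedus}. Our recursion is related to the reachable safe sets of \citet{sui}, where the safety threshold is fixed.

For partial monitoring, our positive result adapts the cell-elimination method of \citet{bartok}. For linear contextual bandits, \citet{he} prove uniform-PAC bounds on the gap at the realized context. Regret for smooth rewards is studied by \citet{perchet} and \citet{hu}, and the latter identify thin decision regions as an obstacle. \citet{zhangwang} consider a different individual-level requirement, merit-based fairness.

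\section{Preliminaries}

\subsection{Framework}

We use the general framework of \citet{fkqr}. A problem consists of a decision set $\Pi$ and a known model class $\calM$. A model $M$ assigns to each $\pi\in\Pi$ an observation law $M(\pi)$ and a suboptimality $\Delta_M(\pi)\ge0$. In round $t$ the learner chooses $\pi_t$ and observes a fresh sample from $\Mstar(\pi_t)$, where $\Mstar\in\calM$ is unknown. In bandits, decisions are arms and observations are rewards. In episodic MDPs, they are policies and trajectories.

We write
\[
H_\pi^2(M,M')=1-\int\sqrt{dM(\pi)\,dM'(\pi)}
\]
for the squared Hellinger distance. Its square root $H_\pi$ satisfies the triangle inequality. The next condition is used only for necessity.

\begin{condition}\label{cond}
There is $B\ge1$ such that, for all $\pi\in\Pi$ and $M,M'\in\calM$, the laws $M(\pi)$ and $M'(\pi)$ are mutually absolutely continuous and
\[
\E_{M(\pi)}\big[(dM(\pi)/dM'(\pi))^{1/B}\big]\le 1+H^2_\pi(M,M').
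\]
\end{condition}

It holds with $B=8$ for Gaussian observations with identity covariance and means within distance $2$. It holds with $B=O(1+\log V)$ whenever likelihood ratios are at most $V$. It is preserved when a context with a model-independent law is also observed. Appendix~\ref{app:basic} verifies these claims.

\subsection{Achievable Rates}

A \emph{rate} is a nonincreasing function $F:\mathbb N\to(0,\infty)$.

\begin{definition}[ULI, after \citealp{liu}]
A rate $F$ is achievable at level $\delta$ if some algorithm satisfies
$\P_M\big(\forall t:\ \Delta_M(\pi_t)\le F(t)\big)\ge1-\delta$ for every $M\in\calM$.
\end{definition}

Algorithms may randomize, and the guarantee concerns the decision actually drawn. A guarantee on mixed strategies is obtained by taking the mixtures as decisions. A finite horizon $n$ corresponds to a rate that is constant from round $n$ on, since the learner can repeat $\pi_n$ forever. For an integer $L\ge1$, we write $F_L(t)=F(\lceil t/L\rceil)$ for the rate $F$ slowed by the factor $L$.

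\section{Characterizing ULI in General Decision Spaces}

In this section and the next, $|\calM|=N$ with $2\le N<\infty$. The set $\Pi$ is arbitrary.

\subsection{Main Result and Main Algorithm}

A \emph{reference} is a map $\bar M$ that assigns to each decision $\pi$ one of the laws $\{M(\pi):M\in\calM\}$. It may follow different models at different decisions.

\begin{definition}[The game $\game(F)$]\label{def:game}
Phase $j=1,2,\ldots$ consists of the rounds $2^{j-1}\le t<2^j$. At the start of phase $j$, the adversary announces a reference $\bar M_j$. The learner then lists its decisions $\pi_t$ for the whole phase. Let $j(s)$ be the phase of round $s$, and put
\[
I_t(M)=\sum_{s<t}H^2_{\pi_s}\big(M,\bar M_{j(s)}\big).
\]
The learner wins if, for every $t$ and every $M\in\calM$,
\begin{equation}\label{eq:win}
I_t(M)\le1\quad\Longrightarrow\quad\Delta_M(\pi_t)\le F(t).
\end{equation}
\end{definition}

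The game involves no sampling or estimation. In each phase the learner is shown a complete description of the environment and responds with a nonadaptive plan. Each step of the plan must be acceptable under every model that the earlier steps have not separated from the announcements.

\begin{theorem}\label{thm:main}
Let $F$ be any rate.
\begin{enumerate}[label=(\roman*)]
\item Under Condition~\ref{cond}, if $F$ is achievable at level $(6N)^{-B-1}$, then the learner has a winning strategy in $\game(F)$.
\item If the learner has a winning strategy in $\game(F)$, then for every $\delta\in(0,1)$, Algorithm~\ref{alg:main} achieves $F_L$ at level $\delta$, where $L=O\big(\log^2N\cdot\log(N/\delta)\big)$.
\end{enumerate}
\end{theorem}

For example, let $c_\kappa$ be the infimum of the constants $c$ for which the learner can win $\game(ct^{-\kappa})$. At any level $\delta\le(6N)^{-B-1}$, the best constant in a ULI guarantee $ct^{-\kappa}$ lies between $c_\kappa$ and $L^\kappa c_\kappa$.

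\citet{liu} require ULI bounds to be polynomial in $\log(1/\delta)$, so the small level in (i) costs only a factor polynomial in $B\log N$. Some restriction on the level is necessary. If $\Pi=\calM$ and $\Delta_M(\pi)=\Ind{\pi=M}$, repeating one random decision achieves $F\equiv1/2$ at level $1/N$, while the learner loses the game in round one.

\medskip\noindent\textbf{Algorithm procedure.} Put $\Lambda=\log(N/\delta)$. We maintain a set $W$ of surviving models, initially $\calM$. After each observation, with $\mathcal L_M$ the likelihood of all data so far, we update
\begin{equation}\label{eq:W}
W\leftarrow\Big\{M\in W:\ \log\mathcal L_M\ge\max_{M'\in W}\log\mathcal L_{M'}-2\Lambda\Big\}.
\end{equation}
The \emph{median} of a set $W_0\subseteq\calM$ is the reference that, at each $\pi$, follows a model $M\in W_0$ minimizing $\sum_{M'\in W_0}H_\pi(M,M')$.

\begin{algorithm}[t]
\caption{ULI from a winning strategy}\label{alg:main}
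\textbf{Input}: $\delta\in(0,1)$ and a winning strategy for $\game(F)$.\\
\textbf{Initialize}: $W=W_0=\calM$, game clock $t=1$, $R=1+\lfloor\log_{4/3}N\rfloor$ and $n_0=\lceil18R\Lambda\rceil$.\\
\textbf{Repeat}:
\begin{enumerate}[nosep]
\item If $t=2^{j-1}$ for some $j$, announce the median of $W_0$ as $\bar M_j$, replacing any earlier announcement for phase $j$. Obtain the strategy's list for this phase.
\item Play $\pi_t$ for $n_0$ real rounds, updating $W$ by \eqref{eq:W}.
\item If $|W|\ge\frac34|W_0|$, set $t\leftarrow t+1$. Otherwise \emph{reset}: set $W_0\leftarrow W$ and move $t$ back to the start of its phase.
\end{enumerate}
\end{algorithm}

\medskip\noindent\textbf{High-level idea.} A plan is safe as long as the announced reference has been accurate on the decisions played so far. The median is accurate until a quarter of the models have been eliminated, and the learner can observe when this happens. It can therefore abandon a wrong plan before making an unsafe decision, and it does so only $O(\log N)$ times. Rewinding to the start of a phase at most halves the game clock, so these resets cost little time. Conversely, any ULI algorithm yields a strategy: we feed it fictitious observations, chosen so that it can never afford to ignore a model with $I_t(M)\le1$. The full proof is in Appendix~\ref{app:main}.

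\begin{remark}[Infinite classes]
Fix a horizon $n$. Suppose that each model is matched by a member of a finite subclass $\calM'$, at every decision, within total variation $\delta/n$ and within suboptimality $F(n)$. A rate achievable on $\calM$ is achievable on $\calM'$, so (i) applies to $\calM'$. Conversely, by coupling, a winning strategy for $\calM'$ gives the rate $2F_L$ on $\calM$ up to round $n$, at level $2\delta$. For a Lipschitz family with $p$ bounded parameters, $\log|\calM'|$ is $p$ times a logarithm.
\end{remark}

\subsection{Lower Bound for Games with Few Announcements}

One might hope that a single announcement suffices, as in the DEC. However, an early announcement tells the learner which of the expiring decisions will matter later.

\begin{proposition}\label{prop:depth}
For all integers $s\ge1$ and $k\ge10$, there are a problem with $2k$ Gaussian models and a rate $F$ with the following properties.
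\begin{enumerate}[label=(\roman*)]
\item The learner wins every variant of $\game(F)$ in which one phase contains all rounds $s\le t<13ks$.
\item For every $L\le k/10$, the rate $F_L$ is not achievable at level $(12k)^{-9}$.
\end{enumerate}
\end{proposition}

If $n$ rounds are divided into $J$ phases, the endpoints of some phase have ratio at least $n^{1/J}$. The resulting game can then be wrong by a time factor $\Omega(n^{1/J})$. Polylogarithmic accuracy thus requires $J=\Omega(\log n/\log\log n)$, whereas $\game(F)$ uses $\lceil\log_2(n+1)\rceil$ phases. The proof is in Appendix~\ref{app:depth}.

\section{Characterizing ULI by Elimination}

For $V\subseteq\calM$, let $\Safe(V,\epsilon)=\{\pi:\Delta_M(\pi)\le\epsilon\text{ for all }M\in V\}$. The difficulty in Proposition~\ref{prop:depth} disappears when all safe decisions can be explored at once.

\begin{definition}[Design constant]
A problem has design constant $\chi$ if every nonempty set $S=\Safe(V,\epsilon)$ carries a finitely supported distribution $p_S$ such that
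\[
\sup_{\pi\in S}H^2_\pi(M,M')\le\chi\,\E_{\pi\sim p_S}H^2_\pi(M,M')\qquad\text{for all }M,M'\in\calM.
\]
\end{definition}

With $K$ decisions, the uniform distribution gives $\chi=K$ for any feedback structure. For Gaussian linear bandits in $\R^d$, the Kiefer--Wolfowitz theorem gives $\chi=O(d)$. In the contextual problem of Section~\ref{sec:cb}, a safe set allows a set of arms $A(x)$ at each context $x$. There $\chi=K$ for every reward class: draw an arm $a$ uniformly and play it wherever $a\in A(x)$.

For each model $M$, define sets of models and of decisions recursively in $t$ by
\begin{equation}\label{eq:rec}
V_t(M)=\Big\{M'\in\calM:\ \sum_{s<t}\ \sup_{\pi\in S_s(M)}H^2_\pi(M,M')\le1\Big\},
\qquad S_t(M)=\Safe\big(V_t(M),F(t)\big).
\end{equation}
We say that the recursion \emph{survives} at $M$ if $S_t(M)\ne\emptyset$ for all $t$.

\begin{theorem}\label{thm:rec}
If the learner has a winning strategy in $\game(F)$, then the recursion survives at every model. Conversely, suppose that the design constant is $\chi$, and put $L=\lceil2\chi\log(N/\delta)\rceil$. Consider the algorithm that starts its $t$-th block of $L$ rounds by computing $S=\Safe(W,F(t))$, with $W$ as in \eqref{eq:W}, and samples from $p_S$ throughout the block. If the recursion survives at $\Mstar$, this algorithm meets the rate $F_L$ with probability at least $1-\delta$.
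\end{theorem}

\citet{liu} showed that elimination is sufficient for ULI in their models. Theorems~\ref{thm:main} and~\ref{thm:rec} add a converse. Whatever high-confidence rate any algorithm achieves, this elimination rule achieves it up to the time factor $L$. The proof is in Appendix~\ref{app:rec}.

The next two sections apply the same principle to infinite classes: count only the information available from decisions whose deadlines have not passed. We argue directly there, which gives guarantees for all $t$ and lower bounds at a constant level $\delta$.

\section{Optimal ULI Rates in Partial Monitoring}

A finite game has $K$ actions and $D$ outcomes. Outcomes are i.i.d.\ from an unknown distribution $q$. Action $a$ has a loss vector $\ell_a\in[0,1]^D$, and $\Delta_q(a)=\max_b\inner{\ell_a-\ell_b,q}$. The learner observes only a signal, which is a known function of the action and the outcome. Its law is $\Sigma_aq$, where $\Sigma_a$ is a zero-one matrix with a single one in each column.

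We use the usual terminology \citep[Chapter 37]{book}. The \emph{cell} of $a$ is $C_a=\{q:\Delta_q(a)=0\}$. An action is \emph{Pareto optimal} if its cell has dimension $D-1$. Two Pareto optimal actions $a,b$ are \emph{neighbors} if $C_a\cap C_b$ has dimension $D-2$, and then $\mathcal N_{ab}=\{c:C_a\cap C_b\subseteq C_c\}$. The game is \emph{locally observable} if, for all neighbors $a,b$, the vector $\ell_a-\ell_b$ lies in the span of the rows of the matrices $\Sigma_c$ with $c\in\mathcal N_{ab}$. A game without neighbors has an action that is always optimal.

\begin{theorem}\label{thm:pm}
Fix a finite game with at least one pair of neighbors. Constants may depend on the game.
\begin{enumerate}[label=(\roman*)]
\item If the game is locally observable, the rate $O\big(\sqrt{\log(\delta^{-1}\log(8t))/t}\big)$ is achievable at every level $\delta$. Every rate achievable at level $1/10$ is $\Omega(t^{-1/2})$.
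\item Otherwise, no rate with $F(t)\to0$ is achievable at level $1/10$.
\end{enumerate}
\end{theorem}

The regret classification has four classes, with minimax regret $0$, $T^{1/2}$, $T^{2/3}$ and $T$ \citep{bartok}. Under ULI the last two merge. In such games, some comparison needs an action with a fixed positive gap. That action can be played only boundedly often, however close the comparison turns out to be. The proof is in Appendix~\ref{app:pm}.

\section{Optimal ULI Rates in Contextual Bandits}\label{sec:cb}

Patients differ, and a policy that is good on average may harm some of them. Let the contexts $X_t$ be i.i.d.\ on the unit ball $\ball\subset\R^d$, with an unknown density between $1/\rho$ and $\rho$. There are $K\ge2$ arms, and the reward is $Y_t=f(X_t,A_t)+\xi_t$ with independent standard Gaussian noise. Put $\Delta_f(x,a)=\max_bf(x,b)-f(x,a)$.

Decisions are measurable policies $\pi:\ball\to[K]$, and $A_t=\pi_t(X_t)$. Our upper bounds control $\Delta_f(\pi_t)=\sup_x\Delta_f(x,\pi_t(x))$. Our lower bounds hold even for the weaker \emph{realized} guarantee, which asks only that $\Delta_f(X_t,A_t)\le F(t)$ for all $t$.

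The model class $\calF$ consists of all $f$ for which each $f(\cdot,a)$ lies in a given one of the following classes.
\begin{itemize}[leftmargin=*]
\item \emph{Linear}: $x\mapsto\inner{\theta,x}$ with $|\theta|\le1$.
\item \emph{Affine}: $x\mapsto\inner{\theta,x}+\theta_0$ with $|\theta|+|\theta_0|\le1$.
\item \emph{$\beta$-H\"older}: derivatives of orders $0,\ldots,r=\lceil\beta\rceil-1$ have operator norm at most $1$, and the $r$-th derivative is $(\beta-r)$-H\"older with constant $1$.
\end{itemize}
With $k=\min\{K-1,d\}$, define $\gamma$ as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Class & linear & affine, or $\beta\ge2$ & $1<\beta<2$ & $0<\beta\le1$\\
\midrule
$\gamma$ & $\min\{K,d+1\}$ & $2+k+\frac{d-k}2$ & $2+k+\frac{d-k}\beta$ & $2+\frac d\beta$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{thm:cb}
For each class above, (i) and (ii) hold, with constants depending on $d,K,\beta,\rho$.
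\begin{enumerate}[label=(\roman*)]
\item The rate $O\big((\log(2t/\delta)/t)^{1/\gamma}\big)$ is achievable at every level $\delta$.
\item Even if the density is known, no rate $o(t^{-1/\gamma})$ is achievable at level $1/10$ for the realized guarantee.
\item If instead $X_t\sim\mathcal N(0,1)$, with two arms and affine rewards, then for every $\kappa>0$, no rate $O(t^{-\kappa})$ is achievable at level $1/10$ for the realized guarantee.
\end{enumerate}
\end{theorem}

On the ball, the linear and affine classes have uniform-PAC bounds $\widetilde O(\epsilon^{-2})$ for the realized gaps \citep{he}. Whenever $\gamma>2$, the gap between the two criteria therefore belongs to the problem and affects every algorithm.

\medskip\noindent\textbf{High-level idea.} Consider three arms with rewards $x_1$, $-x_1$ and $\pm\epsilon x_2$. The third arm is $O(\epsilon)$-optimal only on a slab of width $O(\epsilon)$. Learning its sign takes $\epsilon^{-2}$ plays, and hence $\epsilon^{-3}$ rounds. Each further arm can narrow the slab in one more direction. An intercept moves the region to the boundary of the ball, where curvature limits the remaining directions to width $\sqrt\epsilon$. This is why smoothness beyond two does not help. For the upper bound, we show that the region where a contested arm is both safe and informative is never smaller than in these examples. The proof is in Appendix~\ref{app:cb}.

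\section{Conclusions and Future Work}

We characterized the achievable ULI rates by a game with logarithmically many alternations, and reduced the game to a recursion when exploratory designs exist. In partial monitoring and contextual bandits, the guarantee can cost a polynomial factor or be unattainable. Several questions remain.
\begin{itemize}[leftmargin=*]
\item Our results are statistical. We do not give efficient implementations of Algorithm~\ref{alg:main} or of the contextual algorithm.
\item For a general infinite class, Theorem~\ref{thm:main} applies at each finite horizon. A matching criterion that covers all horizons at once is open.
\item We do not know the best possible time factor in Theorem~\ref{thm:main}, or the exact logarithmic factors in Theorem~\ref{thm:cb}.
\end{itemize}

\appendix

\section{Supporting Lemmas}\label{app:basic}

\noindent\textbf{Verification of Condition~\ref{cond}.} For Gaussians with identity covariance whose means have squared distance $z\le4$,
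\begin{equation}\label{eq:gauss}
z/11\le H^2=1-e^{-z/8}\le z/8 .
\end{equation}
With $B=8$, the condition reads $e^{9z/128}\le2-e^{-z/8}$. The left side is convex, the right side is concave, and the inequality holds at $z=0$ and $z=4$.

Next let $y=\log(dM(\pi)/dM'(\pi))\le\log V$ and $\omega(y)=(1-e^{-y/2})^2$. Under $M(\pi)$ we have $\E e^{-y}=1$ and $H^2=\frac12\E\omega(y)$. For $B\ge\log V$,
\[
\E e^{y/B}-1\le\E\big[y^2/B^2+(e^{-y}-1+y)/B\big].
\]
On $y\le\log V$ we have $y^2\le C(1+\log V)^2\omega(y)$ and $e^{-y}-1+y\le C(1+\log V)\omega(y)$ for an absolute constant $C$. Hence $B=O(1+\log V)$ suffices. Finally, both sides of the condition average linearly over an observed context.

The following likelihood bound is standard \citep[cf.][]{tzhang}.

\begin{lemma}\label{lem:conf}
Suppose that in each round $\tau$ the decision is drawn from a distribution $p_\tau$ determined by the past. With probability at least $1-\delta$, after every round $n$, the set $W$ in \eqref{eq:W} contains $\Mstar$ and
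\[
h_n(M):=\sum_{\tau\le n}\E_{\pi\sim p_\tau}H^2_\pi(M,\Mstar)\le2\Lambda\qquad\text{for all }M\in W.
\]
\end{lemma}
\begin{proof}
Since $1-x\le e^{-x}$, the process $\sqrt{\mathcal L_M/\mathcal L_{\Mstar}}\,e^{h_n(M)}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality and a union bound, with probability at least $1-\delta$,
\[
\tfrac12\log(\mathcal L_M/\mathcal L_{\Mstar})+h_n(M)\le\Lambda\qquad\text{for all $n$ and $M$.}
\]
Thus $\Mstar$ is never removed. Every survivor then has $\frac12\log(\mathcal L_M/\mathcal L_{\Mstar})\ge-\Lambda$, which gives the bound.
\end{proof}

The next lemma is the usual robustness property of a geometric median \citep[cf.][]{minsker}.

\begin{lemma}\label{lem:median}
Let $\bar M$ be the median of $W_0$, and suppose that $\Mstar\in W\subseteq W_0$ and $|W|\ge\frac34|W_0|$. Then for every $\pi$,
\[
H^2_\pi(\bar M,\Mstar)\le\frac9{|W|}\sum_{M\in W}H^2_\pi(M,\Mstar).
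\]
\end{lemma}
\begin{proof}
Put $r=H_\pi(\bar M,\Mstar)$. Minimality of the median and the triangle inequality give
\[
0\ge\sum_{M\in W_0}\big[H_\pi(\bar M,M)-H_\pi(\Mstar,M)\big]\ge\sum_{M\in W}\big[r-2H_\pi(\Mstar,M)\big]-|W_0\setminus W|\,r .
\]
Since $|W_0\setminus W|\le|W|/3$, we get $r\le\frac3{|W|}\sum_{M\in W}H_\pi(\Mstar,M)$. Apply the Cauchy--Schwarz inequality.
\end{proof}

The last lemma gives our lower bounds at a constant level. In it, $z_s$ denotes the play in round $s$: the action in partial monitoring, or the pair $(X_s,A_s)$ in contextual bandits. The signal or reward has law $M(z_s)$.

\begin{lemma}\label{lem:three}
Fix an algorithm, models $M_0,M_+,M_-$ and an integer $T$. Call $z_s$ admissible if $\Delta_{M_0}(z_s)\le F(s)$. Suppose that
\begin{enumerate}[label=(\alph*)]
\item $\E_{M_0}\sum_{s<T}\Ind{z_s\text{ is admissible}}\,\mathrm{KL}\big(M_0(z_s)\,\|\,M_\sigma(z_s)\big)\le1/8$ for both signs $\sigma$;
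\item under $M_0$, with probability at least $0.95$, some $s<T$ has $\max_\sigma\Delta_{M_\sigma}(z_s)>F(s)$.
\end{enumerate}
Then on one of the three models the algorithm violates the rate $F$ with probability greater than $1/10$.
\end{lemma}
\begin{proof}
Assume that the violation probability under $M_0$ is at most $1/10$. Let $\mathcal E_\sigma$ be the event that all plays before round $T$ are admissible and one of them violates the rate for $M_\sigma$. By (b), some sign has $\P_{M_0}(\mathcal E_\sigma)\ge0.425$.

Let $Q$ be the law of the first $T-1$ rounds when admissible plays are answered by $M_\sigma$ and other plays by $M_0$. Then $Q(\mathcal E_\sigma)=\P_{M_\sigma}(\mathcal E_\sigma)$. By the chain rule and (a), $\mathrm{KL}(\P_{M_0}\|Q)\le1/8$ on these rounds. Pinsker's inequality gives $Q(\mathcal E_\sigma)\ge0.425-0.25>0.1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

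\subsection{A ULI algorithm gives a winning strategy}

Let $\delta_0=(6N)^{-B-1}$. The violation probabilities of the algorithm sum to at most $N\delta_0$ over the models. We can fix its random seed so that this remains true. The algorithm is now a deterministic map from observation histories to decisions.

For a history $h$, let $\phi_M(h)$ be the probability that the algorithm, continued from $h$ with observations from $M$, violates the rate for $M$ in some past or future round. If $\pi$ is its next decision, then $\phi_M(h)=\E_{o\sim M(\pi)}\phi_M(h,o)$. By Condition~\ref{cond}, for each $\pi$ we may take the densities of all the laws $M(\pi)$ to be positive and finite on a common support.

The learner plays the game by running the algorithm on a fictitious history. Given $h_t=(o_1,\ldots,o_{t-1})$, it lists the algorithm's next decision as $\pi_t$. Define
\[
Z_t(M)=\prod_{s<t}\frac{dM(\pi_s)}{d\bar M_{j(s)}(\pi_s)}(o_s),\qquad
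\Phi_t=\sum_{M\in\calM}\Big[\frac{Z_t(M)\,\phi_M(h_t)}{\delta_0}+Z_t(M)^{-1/B}e^{-I_t(M)}\Big].
\]
Initially $\Phi_1\le2N$.

Suppose that $o_t$ were drawn from $\bar M_{j(t)}(\pi_t)$. By a change of measure, the first term in each bracket would keep its value in expectation. The law $\bar M_{j(t)}(\pi_t)$ belongs to some model, so Condition~\ref{cond} applies to it. The second term would therefore be multiplied in expectation by at most $(1+x)e^{-x}\le1$, where $x=H^2_{\pi_t}(M,\bar M_{j(t)})$. Hence some observation $o_t$ in the common support gives $\Phi_{t+1}\le\Phi_t$, and the learner appends one. This construction uses only references that have already been announced. It defines a legal strategy with $\Phi_t\le2N$ for all $t$.

Now let $I_t(M)\le1$. The second term of $\Phi_t$ gives $Z_t(M)\ge(2eN)^{-B}$. The first term then gives
\[
\phi_M(h_t)\le2N\delta_0(2eN)^B<1.
\]
If $\Delta_M(\pi_t)>F(t)$ held, we would have $\phi_M(h_t)=1$. This proves \eqref{eq:win}.\qed

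\subsection{A winning strategy gives a ULI algorithm}

The decisions of Algorithm~\ref{alg:main} depend on the data only through the sequence of subsets $W$, so they are measurable. We work on the event of Lemma~\ref{lem:conf}.

Each reset multiplies $|W_0|$ by less than $3/4$, so there are at most $R-1$ resets. They divide the run into at most $R$ \emph{stages}. Within a stage, the set $W_0$ and its median are fixed. Call an iteration \emph{successful} if it does not end in a reset.

\medskip\noindent\textbf{Step 1: the median is accurate on successful iterations.} Fix a moment in the run and a stage, with median $\bar M$. Consider the end of the latest successful iteration of that stage, if there is one. At that time $\Mstar\in W\subseteq W_0$ and $|W|\ge\frac34|W_0|$. Sum Lemma~\ref{lem:median} over all real rounds up to that time and apply Lemma~\ref{lem:conf}. The sum of $H^2_\pi(\bar M,\Mstar)$ over these rounds is at most $18\Lambda$.

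Each iteration repeats its decision $n_0$ times. The sum of $H^2_\pi(\bar M,\Mstar)$ over the successful iterations of the stage is therefore at most $18\Lambda/n_0\le1/R$.

\medskip\noindent\textbf{Step 2: every decision is safe.} Consider an iteration with game clock $t$. The announcements that have not been replaced, together with their lists, form a play of the game in which the learner follows the winning strategy.

Each round $s<t$ of this play corresponds to a distinct successful iteration. Its reference $\bar M_{j(s)}$ is the median of that iteration's stage, because a reset restarts the current phase with a new announcement. Adding the bounds of Step 1 over the stages gives $I_t(\Mstar)\le1$. By \eqref{eq:win}, $\Delta_{\Mstar}(\pi_t)\le F(t)$.

\medskip\noindent\textbf{Step 3: comparing the clocks.} The phase index never decreases. When the game clock is $t$, each earlier reset has therefore discarded at most $2^{j(t)-1}\le t$ iterations. At most $t+(R-1)t=Rt$ iterations have begun. The current real round $\tau$ satisfies $\tau\le Lt$ with
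\[
L=Rn_0=O\big(\log^2N\cdot\log(N/\delta)\big).
\]
Its suboptimality is at most $F(t)\le F(\lceil\tau/L\rceil)$.\qed

\section{Proof of Proposition~\ref{prop:depth}}\label{app:depth}

The models are $M_{i,\sigma}$, with $i\in[k]$ and $\sigma\in\{-1,1\}$. Observations are Gaussian in $\R^k$ with identity covariance. Under $M_{i,\sigma}$ the decisions behave as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Decision & Suboptimality & Mean observation\\
\midrule
$b_l$, $l\in[k]$ & $1$ & $\sigma\Ind{l=i}\,e_1/\sqrt s$\\
$w$ & $1/2$ & $e_i/\sqrt{ks}$\\
$a_{\sigma'}$, $\sigma'\in\{-1,1\}$ & $\Ind{\sigma'\ne\sigma}$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Let $F(t)=1$ for $t<13s$, let $F(t)=1/2$ for $13s\le t<13ks$, and let $F(t)=1/4$ afterwards.

\medskip\noindent\textbf{Part (i).} At the decision $w$, the reference of the long phase follows a model with some index $i$. The learner lists $b_i$ in rounds $s\le t<13s$ and $w$ in rounds $13s\le t<13ks$. These decisions meet the rate under every model, as does any decision before round $s$.

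By \eqref{eq:gauss}, the plays of $b_i$ add at least $12/11$ to $I_t(M_{i,\sigma})$ for at least one sign $\sigma$. The plays of $w$ add at least $13s(k-1)\cdot2/(11ks)>1$ for every model with a different index. From round $13ks$ on, at most one model has $I_t\le1$. The learner plays the optimal decision of that model, if there is one, and wins.

\medskip\noindent\textbf{Part (ii).} We show that the adversary wins $\game(F_L)$. Let $T$ be the power of two in $[13sL,26sL)$. Before round $T$, the adversary announces mean zero at every $b_l$ and follows $M_{1,1}$ at the other decisions. Some $b_i$ is listed at most $T/k$ times. By \eqref{eq:gauss}, for both signs,
\[
I_T(M_{i,\sigma})\le\frac Tk\cdot\frac1{8s}+T\cdot\frac2{8ks}\le\frac{10L}k\le1 .
\]
From round $T$ on, the adversary announces $M_{i,1}$. Now $F_L\le1/2$, so only $w$ can be acceptable for both models. Playing $w$ increases neither sum. Once $F_L=1/4$, no decision is acceptable for both. The claim follows from Theorem~\ref{thm:main}(i) with $N=2k$ and $B=8$.\qed

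\section{Proof of Theorem~\ref{thm:rec}}\label{app:rec}

Fix $M$, and let the adversary announce $M$ in every phase against the winning strategy. We show by induction that $\pi_t\in S_t(M)$. If this holds before round $t$, then every $M'\in V_t(M)$ has $I_t(M')\le1$. By \eqref{eq:win}, $\pi_t\in\Safe(V_t(M),F(t))=S_t(M)$. Thus the recursion survives at $M$.

For the converse, let $W_t$ and $\widehat S_t$ be the surviving set and the safe set at the start of block $t$. The algorithm may play arbitrarily if $\widehat S_t$ is empty. On the event of Lemma~\ref{lem:conf}, we show by induction that $\widehat S_t\supseteq S_t(\Mstar)$. If this holds for all earlier blocks, then every $M\in W_t$ satisfies
\[
\sum_{s<t}\sup_{\pi\in S_s(\Mstar)}H^2_\pi(M,\Mstar)\le\chi\sum_{s<t}\E_{\pi\sim p_{\widehat S_s}}H^2_\pi(M,\Mstar)\le\frac{2\chi\Lambda}L\le1 .
\]
Hence $W_t\subseteq V_t(\Mstar)$, and so $\widehat S_t\supseteq S_t(\Mstar)\ne\emptyset$. Since $\Mstar\in W_t$, every decision in block $t$ has suboptimality at most $F(t)$.\qed

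\section{Proof of Theorem~\ref{thm:pm}}\label{app:pm}

We first recall three standard facts. Let $a,b$ be neighbors, and let $q_0$ lie in the relative interior of $C_a\cap C_b$.
\begin{itemize}[leftmargin=*]
\item All coordinates of $q_0$ are positive. Otherwise the hyperplane separating the two full-dimensional cells would contain a facet of the simplex.
\item The optimal actions at $q_0$ are exactly $\mathcal N_{ab}$. Indeed, $\inner{\ell_c-\ell_a,\cdot}$ is nonnegative on $C_a\cap C_b$, so it vanishes at $q_0$ only if it vanishes on the whole set.
\item For $c\in\mathcal N_{ab}$, the vector $\ell_c$ is a convex combination of $\ell_a$ and $\ell_b$. Indeed, $C_a\cap C_b$ spans $(\ell_b-\ell_a)^\perp$, so $\ell_c-\ell_a=\alpha(\ell_b-\ell_a)$. Evaluating inside the two cells gives $\alpha\in[0,1]$.
\end{itemize}

\noindent\textbf{Upper bound.} Let $Q_1$ be the simplex. In phase $m$, the active set $A_m$ consists of the Pareto optimal actions whose cells meet $Q_m$, together with all sets $\mathcal N_{ab}$ for which $C_a\cap C_b$ meets $Q_m$. Play each $c\in A_m$ exactly $2^m$ times, and let $\hat y_c$ be its empirical signal distribution. Set
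\[
Q_{m+1}=\{q'\in Q_m:\ \|\Sigma_cq'-\hat y_c\|_\infty\le\eta_m\ \text{ for all }c\in A_m\},\qquad
\eta_m=\sqrt{\frac{\log(4KDm^2/\delta)}{2^{m+1}}}.
\]
If this set is empty, play arbitrarily from then on. By Hoeffding's inequality, with probability at least $1-\delta$ the true $q$ lies in every $Q_m$. We work on this event.

Let $a\in A_{m+1}$ be Pareto optimal, and take $q'\in C_a\cap Q_{m+1}$. Let $a_0$ be a Pareto optimal action with $q\in C_{a_0}$. Move $q$ and $q'$ slightly into the interiors of these two cells, so that the segment joining them avoids all cell intersections of dimension at most $D-3$. This segment passes through a chain of neighbors $a_0,a_1,\ldots,a_r=a$, up to actions with identical loss vectors, with $r\le K$. There are finitely many cell intersections and they are closed. For a small enough perturbation, each $C_{a_i}\cap C_{a_{i+1}}$ therefore meets the segment $[q,q']$, which lies in $Q_m$.

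It follows that $\mathcal N_{a_ia_{i+1}}\subseteq A_m$, and $\|\Sigma_c(q-q')\|_\infty\le2\eta_m$ for every $c$ in this set. Local observability gives $|\inner{\ell_{a_{i+1}}-\ell_{a_i},q-q'}|=O(\eta_m)$. Since $a$ is optimal at $q'$,
\[
\Delta_q(a)=\inner{\ell_a-\ell_{a_0},q}\le\inner{\ell_a-\ell_{a_0},q-q'}=O(\eta_m).
\]
The third fact extends this bound to the other actions in $A_{m+1}$. A round $t$ in phase $m+1$ satisfies $2^m\le t\le K2^{m+2}$, and phase one has at most $2K$ rounds. This gives the stated rate.

\medskip\noindent\textbf{Lower bounds.} Take neighbors $a,b$, a point $q_0$ as above, and a vector $v$ with $\inner{\mathbf 1,v}=0$ and $\inner{\ell_a-\ell_b,v}=1$. For small $\eta>0$, the vectors $q_\pm=q_0\pm\eta v$ are distributions. The divergence between the signal laws under $q_0$ and $q_\pm$ is at most $C\eta^2$ for every action. Moreover, every action $c$ satisfies
\[
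\Delta_{q_+}(c)+\Delta_{q_-}(c)\ge\inner{\ell_c-\ell_b,q_+}+\inner{\ell_c-\ell_a,q_-}\ge\eta .
\]
Thus condition (b) of Lemma~\ref{lem:three} holds with $T=t+1$ whenever $F(t)<\eta/2$. Taking $\eta$ to be a small multiple of $t^{-1/2}$ also gives (a). This proves $F(t)=\Omega(t^{-1/2})$.

Now suppose that local observability fails for $a,b$. We can then choose $v$ with $\inner{\ell_a-\ell_b,v}=1$ and $\Sigma_cv=0$ for all $c\in\mathcal N_{ab}$. The rows of $\Sigma_a$ sum to $\mathbf 1$, so $\inner{\mathbf1,v}=0$. Actions outside $\mathcal N_{ab}$ have positive gaps at $q_0$. If $F(t)\to0$, they are inadmissible after some round $t_0$ that does not depend on $\eta$. The sum in (a) is then at most $Ct_0\eta^2$ for every $T$. Choose $\eta$ so small that this is at most $1/8$, and then $t$ so large that $F(t)<\eta/2$. Lemma~\ref{lem:three} proves (ii).\qed

\section{Proof of Theorem~\ref{thm:cb}}\label{app:cb}

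Positive constants $c,C$ may depend on $d,K,\beta,\rho$ and may change from line to line. Each class $\calF$ is convex and symmetric. On the ball it is compact in the uniform norm and bounded by $1$.

\subsection{A safe and informative region}

\begin{lemma}\label{lem:geom}
Let $f,u\in\calF$, $a\in[K]$ and $x\in\ball$, with $|x|=1$ in the linear case. Suppose that $\eta:=|u(x,a)|>0$ and $\Delta_f(x,a)\le\eta$. Then there is an ellipsoid $E\subseteq\ball$ of volume at least $c\eta^{\gamma-2}$ on which $\Delta_f(\cdot,a)\le4\eta$, and on which $u(\cdot,a)$ has constant sign and absolute value at least $\eta/4$.
\end{lemma}
\begin{proof}
It suffices to find a compact convex set $R\subseteq\ball$ containing $x$, of volume at least $c\eta^{\gamma-2}$, and an affine function $\ell$ with $|\ell(x)|=\eta$, such that on $R$
\[
\Delta_f(\cdot,a)\le4\eta\qquad\text{and}\qquad|u(\cdot,a)-\ell|\le\eta/4 .
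\]
Indeed, let $y_0$ maximize $|\ell|$ on $R$. On $R'=\frac34y_0+\frac14R\subseteq R$, the function $\ell$ has constant sign and $|\ell|\ge|\ell(y_0)|/2\ge\eta/2$. By John's theorem, $R'$ contains an ellipsoid with at least $d^{-d}$ times its volume. We now construct $R$, noting that $\eta\le1$.

\medskip\noindent\textbf{Case 1: linear rewards.} Write $f(y,b)=\inner{\theta_b,y}$. Take $\ell=u(\cdot,a)$ and $R=\{y\in\ball:\Delta_f(y,a)\le4\eta\}$, which is convex. It contains $rx+z$ whenever $0\le r\le1/2$ and $|z|\le\eta/2$. Its volume is therefore at least $c\eta^{d-1}$.

If $K-2\le d-1$, fix an arm $b_0\ne a$. Let $P$ be the orthogonal projection onto a subspace of dimension $K-2$ that contains $\theta_b-\theta_a$ for all $b\ne b_0$. The symmetric set $\{y\in\ball:|Py|\le\eta\}$ has volume at least $c\eta^{K-2}$. At least half of it satisfies $\inner{\theta_{b_0}-\theta_a,y}\le0$ and so lies in $R$.

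\medskip\noindent\textbf{Case 2: affine rewards or $\beta>1$.} Put $\beta'=\min\{\beta,2\}$, with $\beta'=2$ in the affine case. Let $h=(\eta/4)^{1/\beta'}$, so that $\eta/4\le h\le\sqrt\eta/2$. Within distance $h$ of $x$, first-order Taylor expansions at $x$ have error at most $\eta/4$. Let $\ell$ be this expansion of $u(\cdot,a)$.

Let $P$ project onto a subspace of dimension $k$ that contains all the vectors $\nabla f(x,b)-\nabla f(x,a)$. These vectors have norm at most $2$. Take
\[
R=\{y\in\ball:\ |y-x|\le h,\ |P(y-x)|\le\eta\}.
\]
On $R$ we have $\Delta_f(y,a)\le\eta+2\eta+\eta/2\le4\eta$.

To bound the volume, consider the vectors $z$ with $|Pz|\le\eta/16$, $|z-Pz|\le h/4$ and $\inner{z,x}\le0$. By symmetry they occupy volume at least $c\eta^kh^{d-k}\ge c\eta^{\gamma-2}$, and each has $|z|\le h/2$. The point $y=(1-\eta/8)x+z$ satisfies
\[
|y|^2\le1-\frac\eta8+\frac{h^2}4\le1,\qquad|y-x|\le\frac\eta8+\frac h2\le h,\qquad|P(y-x)|\le\eta .
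\]
Hence $y\in R$.

\medskip\noindent\textbf{Case 3: $\beta\le1$.} Take the constant function $\ell=u(x,a)$ and $R=\{y\in\ball:|y-x|\le(\eta/4)^{1/\beta}\}$.
\end{proof}

\subsection{Proof of the upper bound}

\noindent\textbf{Algorithm.} We combine phased elimination with residual tests at all scales, in the style of \citet{davies}. For $m\ge1$, put
\[
\epsilon_m=2^{4-m},\qquad n_m=\big\lceil C_2\,\epsilon_m^{-\gamma}\big(m+\log(1/\delta)\big)\big\rceil,\qquad\lambda_m=C_1\log(2mn_m/\delta).
\]
We choose $C_1$ large, and then $C_2$ large. Let $W_1=\calF$.

Phase $m$ lasts $n_m$ rounds. At its start, select $g_m\in W_m$ measurably, taking $g_m=0$ if $W_m$ is empty. Set $A_m(x)=\{a:\Delta_{g_m}(x,a)\le6\epsilon_m\}$. In each round draw $a\in[K]$ uniformly. Use the policy that plays $a$ wherever $a\in A_m(x)$ and a best arm of $g_m$ elsewhere.

Let $T(E,a)$ be the set of rounds $s$ in the phase with $X_s\in E$ and $A_s=a$. The set $W_{m+1}$ consists of all $g\in W_m$ such that
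\begin{equation}\label{eq:test}
\Big|\sum_{s\in T(E,a)}\big(Y_s-g(X_s,a)\big)\Big|\le\sqrt{\lambda_m|T(E,a)|}\qquad\text{for all ellipsoids $E$ and arms $a$.}
\end{equation}

\noindent\textbf{The good event.} Ellipsoids have VC dimension at most $v=(d+1)^2$. Given the contexts and arms of the phase, there are at most $K(n_m+1)^v$ distinct sets $T(E,a)$. By Gaussian tail bounds, the true $f$ fails \eqref{eq:test} with probability at most $\delta/(4m^2)$.

We also use the relative VC inequality \citep{anthony}. For $n$ i.i.d.\ samples and a class of VC dimension $v$, the probability that some set has mass $p$ and empirical mass below $p-\zeta\sqrt p$ is at most $4(2n+1)^ve^{-n\zeta^2/4}$. Given the earlier phases, the pairs $(X_s,A_s)$ in phase $m$ are i.i.d. Apply the inequality for each arm with $\zeta^2=\lambda_m/(4n_m)$. Except with probability $\delta/(4m^2)$, every $T(E,a)$ whose expected size is at least $\lambda_m$ has at least half its expected size.

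With probability at least $1-\delta$, both properties hold in all phases. We work on this event.

\medskip\noindent\textbf{The invariant.} We prove by induction that
\begin{equation}\label{eq:inv}
|g(x,a)-f(x,a)|\le\tfrac14\max\{\epsilon_m,\Delta_f(x,a)\}\qquad\text{for all $g\in W_m$ and all $x,a$.}
\end{equation}
It holds for $m=1$ because $\epsilon_1=8$. Assume it for $m$. From
\[
\Delta_g(x,a)=\max_b\big[\Delta_f(x,a)-\Delta_f(x,b)+(g-f)(x,b)-(g-f)(x,a)\big]
\]
we obtain $\frac34\Delta_f-\frac{\epsilon_m}2\le\Delta_{g_m}\le\frac54\Delta_f+\frac{\epsilon_m}2$. Consequently,
\begin{equation}\label{eq:active}
\{a:\Delta_f(x,a)\le4\epsilon_m\}\subseteq A_m(x)\subseteq\{a:\Delta_f(x,a)\le9\epsilon_m\}.
\end{equation}

Suppose that $g\in W_{m+1}$ violates \eqref{eq:inv} for $m+1$ at $(x,a)$. In the linear case it also does so at $(x/|x|,a)$, so we may assume $|x|=1$. Put $u=(g-f)/2\in\calF$ and $\eta=|u(x,a)|$. The violation gives $\eta>\epsilon_m/16$ and $\Delta_{f/8}(x,a)<\eta$. The invariant for $m$ then gives $\eta\le\epsilon_m/8$.

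Apply Lemma~\ref{lem:geom} to $f/8$ and $u$. On the resulting ellipsoid $E$ we have $\Delta_f(\cdot,a)\le32\eta\le4\epsilon_m$. By \eqref{eq:active}, arm $a$ is active throughout $E$. The expected size of $T(E,a)$ is therefore at least $cn_m\epsilon_m^{\gamma-2}$. Since $\lambda_m=O(m+\log(1/\delta)+\log C_2)$, a large $C_2$ makes this exceed $2^{13}\lambda_m/\epsilon_m^2$, which is at least $\lambda_m$. Hence
\[
|T(E,a)|>2^{12}\lambda_m/\epsilon_m^2 .
\]
On the other hand, $(g-f)(\cdot,a)$ has constant sign on $E$ and absolute value at least $\eta/2\ge\epsilon_m/32$. Both $f$ and $g$ satisfy \eqref{eq:test}, so $|T(E,a)|\,\epsilon_m/32\le2\sqrt{\lambda_m|T(E,a)|}$. This contradicts the previous display and completes the induction.

By \eqref{eq:active}, every policy in phase $m$ has suboptimality at most $9\epsilon_m$ at every context. A round $t$ in phase $m$ satisfies $m=O(\log(2t))$ and $t\le\sum_{j\le m}n_j\le C\epsilon_m^{-\gamma}\log(2t/\delta)$. This proves (i).\qed

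\subsection{Proof of the lower bounds}

We use $f,u\in\calF$ such that $f$ vanishes on arm $1$ and $u$ vanishes on all other arms. Write $u(x)=u(x,1)$ and $\psi(x)=\max_{b\ge2}f(x,b)$. We claim that the realized guarantee with rate $F$ is impossible at level $1/10$ if, for some $t$ and $\epsilon$,
\begin{equation}\label{eq:crit}
\epsilon>4F(t),\qquad
\P\big(|\psi(X)|\le\tfrac\epsilon2,\ u(X)\ge\epsilon\big)\ge\frac3t,\qquad
\sum_{s<2t}\E\big[u(X)^2\,\Ind{\psi(X)\le2F(s)}\big]\le1 .
\end{equation}
To see this, apply Lemma~\ref{lem:three} with $M_0=f/2$, $M_\pm=(f\pm u)/2$ and $T=2t$. A play of arm $1$ has divergence $u(X)^2/8$ and other plays have none, so the last inequality gives (a). With probability at least $1-e^{-3}>0.95$, the event in \eqref{eq:crit} occurs in some round $t\le s<2t$. In that round, arm $1$ has gap at least $\epsilon/4$ under $M_-$, and every other arm has gap at least $\epsilon/4$ under $M_+$. This gives (b).

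\medskip\noindent\textbf{Part (ii).} For each class and all small $\epsilon$, we construct $f,u$ such that, for all $\eta>0$,
\begin{equation}\label{eq:pq}
\E\big[u(X)^2\,\Ind{\psi(X)\le\eta}\big]\le C\eta^p\epsilon^{2+q},\qquad
\P\big(|\psi(X)|\le\tfrac\epsilon2,\ u(X)\ge\epsilon\big)\ge c\epsilon^{p+q},
\end{equation}
where $p,q\ge0$ and $2+p+q=\gamma$.

This suffices. Suppose that $F(t)=o(t^{-1/\gamma})$, and take $\epsilon=\alpha t^{-1/\gamma}$. Since $p<\gamma$, we have $\sum_{s<2t}F(s)^p=O(t^{1-p/\gamma})$. The sum in \eqref{eq:crit} is then $O(\alpha^{2+q})$, which is at most $1$ for a small fixed $\alpha$. The other two conditions in \eqref{eq:crit} hold for large $t$.

For $r\ge1$, let $w_r(x)=\max_i\inner{v_i,x}$, where $v_1,\ldots,v_{r+1}$ are the unit vertices of a centered regular simplex in the first $r$ coordinates. Put $w_0=0$. Then $c|x_{1:r}|\le w_r(x)\le|x_{1:r}|$, and $w_r$ is a maximum of $r+1$ linear functions. Below we assign one competing arm to each function in the maximum, and any unused arm copies arm $2$.

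Fix a smooth function $\varphi:\R^d\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. For $\beta<2$ and a large constant $C_\beta\ge2$, the bump
\[
u_{x_0}(x)=\epsilon\,\varphi\big((x-x_0)/(C_\beta\epsilon^{1/\beta})\big)
\]
is $\beta$-H\"older for all $\epsilon\le1$.

\begin{itemize}[leftmargin=*]
\item \emph{Linear.} Let $r=\min\{K-2,d-1\}$, $\psi=w_r$ and $u(x)=2\epsilon x_d$. The set $\{\psi\le\eta\}$ has volume at most $C\eta^r$. The event in \eqref{eq:pq} contains $\{x_d\ge1/2,\ |x_{1:r}|\le\epsilon/2\}$. Thus \eqref{eq:pq} holds with $p=r$ and $q=0$.

\item \emph{Affine, or $\beta\ge2$.} Let $\psi(x)=\frac13\big(1-x_d+w_{k-1}(x)\big)$ and $u\equiv\epsilon$. This uses $k\le K-1$ competing arms, each with $|\theta|+|\theta_0|<1$. On $\{\psi\le\eta\}$, the $k$ coordinates $x_1,\ldots,x_{k-1},x_d$ lie in intervals of length $C\eta$. The other $d-k$ coordinates have norm at most $\sqrt{2(1-x_d)}\le C\sqrt\eta$.

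For the second bound, consider the set
\begin{equation}\label{eq:box}
\big\{x:\ \epsilon/2\le1-x_d\le\epsilon,\quad|x_{1:k-1}|\le\epsilon/2,\quad|x_{k:d-1}|\le h\big\}
\end{equation}
with $h=\sqrt\epsilon/2$. It lies in $\ball$, and $\psi\le\epsilon/2$ on it. Thus \eqref{eq:pq} holds with $p=k+(d-k)/2$ and $q=0$.

\item \emph{$1<\beta<2$.} Use the same $\psi$ and take $u=u_{e_d}$. On the support of $u$, the other $d-k$ coordinates lie in intervals of length $C\epsilon^{1/\beta}$. The set \eqref{eq:box} with $h=\epsilon^{1/\beta}/2$ lies within distance $2\epsilon^{1/\beta}$ of $e_d$, so $u=\epsilon$ on it. Thus \eqref{eq:pq} holds with $p=k$ and $q=(d-k)/\beta$.

\item \emph{$\beta\le1$.} Take $\psi=0$ and $u=u_0$. Then \eqref{eq:pq} holds with $p=0$ and $q=d/\beta$.
\end{itemize}

\noindent\textbf{Part (iii).} Suppose that $F(t)=O(t^{-\kappa})$. For large $r$, take $\psi(x)=(1-x/r)/2$ and $u\equiv\epsilon=r^{-2-1/\kappa}$. The event in \eqref{eq:crit} contains $\{r\le X\le r+r\epsilon\}$. Since $r^2\epsilon\le1$, this interval has probability $p_r=\Theta(r\epsilon e^{-r^2/2})$. Let $t=\lceil3/p_r\rceil$. Then $F(t)$ decays faster than any power of $r$, so the first two conditions in \eqref{eq:crit} hold for large $r$.

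Only $O(r^{2/\kappa})$ rounds have $F(s)>r^{-2}$. In every other round, $\psi(X)\le2F(s)$ implies $X\ge r-4/r$, which has probability $O(e^{-r^2/2}/r)$. The sum in \eqref{eq:crit} is therefore
\[
O\big(\epsilon^2r^{2/\kappa}+\epsilon^2\,t\,e^{-r^2/2}/r\big)=O\big(r^{-4}+\epsilon/r^2\big),
\]
which is less than $1$ for large $r$.\qed

\end{document}
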